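# The Price of Certifying Robustness: Randomized Smoothing Is Nearly Optimal among Efficient Certifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing converts a network that is robust at $\ell_p$ radius $R$ into a classifier that is certifiably robust at radius roughly $R/d^{\max(1/2,1/p)}$, where $d$ is the input dimension. Known lower bounds on this loss apply to smoothing only, and leave open whether another architecture or verifier can avoid it. We show that none can, assuming that learning parity with noise (LPN) is hard at low noise rates. For every $p\in[1,\infty]$ and $\varepsilon>0$, we construct a task on which a polynomial-size ReLU network has perfect robust accuracy at radius $R$, while no efficient certifier for any classifier beats chance at radius $R/d^{\max(1/2,1/p)-\varepsilon}$. The certifier may depend arbitrarily on the task, so the obstacle is unrelated to training. We also determine the loss for every norm invariant under permutations and sign changes: it is $\|\mathbf 1\|\cdot\max_v\|v\|_2/\|v\|$, up to a factor $d^\varepsilon$. Under stronger hardness assumptions, the upper and lower bounds agree up to polylogarithmic factors.

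## 1 Introduction

Small input perturbations can change the predictions of accurate neural networks [28]. Certified defenses address this by proving, for a given input, that no perturbation up to some radius changes the prediction. They include convex relaxations [16, 31], complete verifiers [18], Lipschitz architectures [3] and randomized smoothing [10, 21]. The robustness they certify is usually well below the robustness observed under attack.

Baader et al. [4] asked whether this gap reflects a fundamental limit. They proved that certifiable networks are universal approximators, and left open how large such networks must be. A basic form of the question is the following.

> Suppose a small network is robust on a task at radius $R$. We may replace it by any classifier and choose any efficient certifier. What radius can we be sure to certify?

Smoothing gives one answer. Up to logarithms, it certifies $R/\sqrt d$ for $\ell_2$ and $\ell_\infty$ perturbations, and $R/d$ for $\ell_1$. However, smoothing treats the network as a black box. A method that reads the weights, retrains the model or exploits the data distribution might do much better, and the lower bounds for smoothing [6, 19, 32] do not exclude this.

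**Lower bound.** We prove that no efficient method does substantially better in the worst case, under low-noise LPN. The argument begins on the Boolean cube. We construct a task and a public polynomial-time classifier that stays correct when a constant fraction of the input bits are flipped. On this task, no classifier can be efficiently certified above chance against $d^\varepsilon$ flips. We then transfer the task to an arbitrary symmetric norm, where the ratio between the robust and certifiable radii is governed by

$$\Lambda=\|\mathbf 1\|\cdot\max_{v\ne0}\frac{\|v\|_2}{\|v\|}.\tag{1}$$

For the $\ell_p$-norm, $\Lambda=d^{\max(1/2,1/p)}$.

**Matching upper bound.** Gaussian smoothing loses a factor of at most $O(\Lambda\sqrt{\log d})$. This direction is essentially known. We give a version with a deterministic, perfectly sound certifier, so that both bounds hold in the same model.

The results are organized as follows.

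- Section 3.2 separates robustness from efficient certifiability on Boolean data.
- Section 3.3 proves the lower bound for every symmetric norm, including all $\ell_p$-norms.
- Section 4 gives the matching certifier.

## 2 Related Work

Earlier negative results fall into three groups.

**Limits of verifiers and certifiable networks.** Exact verification of a given ReLU network is computationally hard [18], and convex relaxations have precision barriers [5, 23, 26]. These results concern a fixed function or a particular family of verifiers. Interval-certified networks are universal approximators [4, 30], with constructions of exponential size. Wang et al. [30] proved that constructing such an approximator is hard in the worst case, because it reveals the range of the original network. Their reduction requires accurate bounds on prescribed boxes. It does not exclude a small classifier that is certifiable around the data, particularly at a reduced radius.

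**Limits of randomized smoothing.** Blum et al. [6], Kumar et al. [19] and Yang et al. [32] showed that smoothing suffers from a curse of dimensionality for $p>2$. Roughly, certifying radius $r$ requires noise of magnitude $rd^{1/2-1/p}$ per coordinate. These are the closest quantitative results to ours. They are unconditional, but they apply to certificates derived from the behavior of a classifier under noise. We obtain the corresponding loss for every efficient certifier, under a hardness assumption.

**Cryptographic hardness in robust learning.** Bubeck et al. [9] and Degwekar et al. [11] constructed tasks on which robust classifiers are hard to learn or to compute. In our task, an efficient robust classifier is known. Goldwasser et al. [15] planted undetectable backdoors, which prevent an efficient algorithm from telling whether a *supplied* network is robust. That does not prevent replacing the network by a certifiable one. Garg et al. [13] combined signatures with error-correcting codes to obtain robustness against efficient attackers. Our data also carry encoded authentication information, but our classifier resists unbounded attackers.

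## 3 The Limits of Efficient Certification

### 3.1 Preliminaries

**Notations.** All objects are indexed by a parameter $n$, and the dimension $d$ is polynomial in $n$. We write $\mathrm{negl}$ for a quantity that is $n^{-\omega(1)}$. The Hamming weight of a binary vector $e$ is $|e|$.

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm, let $\phi(k)$ be the norm of a vector with $k$ ones and $d-k$ zeros, and let $B=\max_{v\ne0}\|v\|_2/\|v\|$. Thus $\Lambda=\phi(d)B$. Taking $v=\mathbf 1$ shows that $\Lambda\ge\sqrt d$.

An algorithm is *efficient* if it runs in randomized polynomial time with an advice string of polynomial length. The advice may depend arbitrarily on the task. For example, it may contain weights obtained with unlimited data and training time. Two distributions are *indistinguishable* if every efficient test accepts them with probabilities that differ by $\mathrm{negl}$.

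**Robustness and certification.** A *task* is a distribution $\mathcal D$ on $\mathbb Q^d\times\{0,1\}$. A ReLU network $f:\mathbb R^d\to\mathbb R$ predicts the label $\mathbb I(f(x)>0)$. Its weights are rational, and its size is its description length. It is *$R$-robust on $\mathcal D$* if, for every $(x,y)$ in the support, it predicts $y$ at all real points within distance $R$ of $x$.

**Definition 3.1.** Let $g$ be any binary classifier. An *$(r,\beta)$-certifier* for $g$ is an algorithm $\mathcal C$ with outputs in $\{0,1,\bot\}$ such that, for every input $x$,

$$\Pr\big[\mathcal C(x)\ne\bot\ \text{ and }\ g(x')\ne\mathcal C(x)\text{ for some }x'\text{ within distance }r\text{ of }x\big]\le\beta .$$

Its accuracy is $\mathrm{acc}(\mathcal C)=\Pr_{(x,y)\sim\mathcal D}[\mathcal C(x)=y]$.

The output $\bot$ means abstention. For $r>0$, this accuracy is the usual certified accuracy. An algorithm that evaluates $g$ is a $(0,0)$-certifier, and its accuracy is the clean accuracy. Relaxations, Lipschitz bounds and complete verifiers with a time limit have $\beta=0$. Monte Carlo smoothing has a small positive $\beta$.

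**Definition 3.2.** A task is *$r$-uncertifiable* if, for every classifier $g$, every efficient $(r,\beta)$-certifier $\mathcal C$ for $g$, and every efficient $(0,\beta')$-certifier $\mathcal P$ for $g$,

$$\mathrm{acc}(\mathcal C)+\mathrm{acc}(\mathcal P)\le1+\beta+\beta'+\mathrm{negl}.\tag{2}$$

Taking $\mathcal P=\mathcal C$ bounds the certified accuracy by $1/2+\beta+\mathrm{negl}$. Inequality (2) says more. When $\beta=\beta'=0$, an efficient classifier with 99% clean accuracy has certified accuracy at most $1\%+\mathrm{negl}$.

**Hardness assumptions.** We use the following two statements.

- **LPN($\eta$)**, for $\omega(\log n)/n\le\eta\le1/10$. Let $A\in\mathbb F_2^{2n\times n}$, $q\in\mathbb F_2^n$ and $v\in\mathbb F_2^{2n}$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(\eta)$ entries. Then $(A,Aq+e)$ and $(A,v)$ are indistinguishable.
- **PRG($\lambda$)**, for $\omega(\log n)\le\lambda\le n$. There is a map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$, computable in time $\mathrm{poly}(n)$, whose output on a uniform seed is indistinguishable from uniform.

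LPN with $\eta\approx n^{-1/2}$ underlies Alekhnovich's cryptosystem [2]. The stronger assumption with $\eta\approx\log^2n/n$ is used in [7, 8]. LPN at any rate $\eta=o(1)$ implies PRG($\lceil n^\delta\rceil$) for every $\delta\in(0,1)$ (Appendix B.4). The second assumption is therefore needed separately only for our polylogarithmic bounds.

### 3.2 Certification on Boolean data

Our lower bounds come from nearby points with opposite labels, each of which looks like a genuine example when seen alone.

**Definition 3.3.** A task $\mathcal D$ *has twins at distance $r$* if there is a joint distribution of $(x,y)$ and $(x',y')$ such that:

1. $y'=1-y$;
2. $x$ and $x'$ are within distance $r$ with probability $1-\mathrm{negl}$;
3. each of $(x,y)$ and $(x',y')$ is indistinguishable from $\mathcal D$.

**Proposition 3.4.** *A task that has twins at distance $r$ is $r$-uncertifiable.*

The short proof is in Appendix B.1. Twins need not belong to the support of $\mathcal D$, so they can exist even when the two classes are far apart. The difficulty is to make them coexist with an *efficient* robust classifier. That classifier must change its prediction near one of the twins, yet nobody should be able to detect this, even with its code in hand. The next theorem shows that this is possible.

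**Theorem 3.5.** *There is a universal constant $\rho>0$ such that the following holds under LPN($\eta$) and PRG($\lambda$). There exist a power of four $d=\Theta(n^2\lambda)$, a task $\mathcal B$ on $\{\pm1\}^d$ and a polynomial-size Boolean circuit $F$ such that:*

1. *for every $(z,y)$ in the support of $\mathcal B$, the circuit outputs $y$ on every input within Hamming distance $\rho d$ of $z$;*
2. *$\mathcal B$ has twins at Hamming distance $s=\eta^2d=\Theta\big((\eta n)^2\lambda\big)$.*

**Implications.** With $\eta=n^{\delta-1}$ and $\lambda=\lceil n^\delta\rceil$, we get $s=O(n^{3\delta})$. The task therefore admits robustness to $\Omega(d)$ flips, but no nontrivial efficient certification against $d^\varepsilon$ flips. With $\eta=\log^2n/n$ and polylogarithmic $\lambda$, certification already fails at polylogarithmically many flips.

The proof is in Appendix B.2, and we outline it here. Each example contains the description of a fresh linear code and a random codeword. The label is one bit of the encoded message. Every position of the codeword has two tags, one for each bit value, and the bit is conveyed by revealing a seed that $\Gamma$ maps to the corresponding tag.

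In genuine data, the other tag has no seed. An attacker can thus erase bits of the codeword but cannot change them, and Gaussian elimination recovers the label. For twins, we give both tags seeds and plant a light codeword whose addition flips the label. The two assumptions hide these changes. Finally, we use the tensor square of a code, so that the description is no longer than a codeword. This is what makes the exponent in $d$ tight.

The ingredients have classical origins. Paired tags are those of Lamport signatures [20]. The absence of seeds for random strings underlies Naor's commitments [24]. Planting a light codeword through LPN appears in [2], and tensor products are a standard way to amplify gaps in minimum distance [12].

### 3.3 Certification under symmetric norms

We now pass to real perturbations and ReLU networks. Let $d$, $s$ and $\rho$ be as in Theorem 3.5, and put $L=\lceil\ln d\rceil$.

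**Theorem 3.6.** *Assume LPN($\eta$) and PRG($\lambda$), and fix any symmetric norm on $\mathbb R^d$ for each $d$. There is a task $\mathcal D$ with inputs in $[-L,L]^d$ such that:*

1. *a polynomial-size ReLU network is $R$-robust on $\mathcal D$, where $R=\rho\,\phi(d)/(8L)$;*
2. *$\mathcal D$ is $r$-uncertifiable, where*

$$r=\frac{46}{\rho}\,R\cdot\min\left\{\frac{sL^{3/2}}{\Lambda},\ \eta L^2\right\}.$$

The proof, in Appendix B.3, rotates the Boolean task by blockwise Hadamard matrices. The block size is chosen according to the norm, so that flipping a few bits moves the input very little. Clipping the input before decoding ensures that corrupting many bits remains expensive. Substituting parameters gives our main result.

**Corollary 3.7.** *For every sequence of symmetric norms and every $\varepsilon>0$, there is a task that has a polynomial-size $R$-robust ReLU network and is $r$-uncertifiable, with $r$ as follows.*

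| | Assumption | Radius $r$ |
|---|---|---|
| (a) | LPN($n^{-c}$) for every $c\in(0,1)$ | $R\,d^{\varepsilon}/\Lambda$ |
| (b) | LPN($\log^2n/n$) and PRG($\lambda$) for some polylogarithmic $\lambda$ | $R\,(\log d)^{O(1)}/\Lambda$ |
| (c) | LPN($n^{-c}$) for one $c\in(0,1)$ | $R\,d^{-c/2+\varepsilon}$ |

Cases (a) and (b) give a loss of essentially $\sqrt d$ for every $p\ge2$, and $d^{1/p}$ for $1\le p\le2$. Case (c) shows that any inverse-polynomial noise rate already gives a polynomial loss. At Alekhnovich's noise rate, the loss is $d^{1/4-\varepsilon}$.

**Comparison with earlier bounds.** The corollary makes no assumption about the architecture or the form of the certificate. It therefore answers the size question of [4] for all polynomial-time verifiers at once, under the stated assumptions. Certifiable networks must sometimes be superpolynomially larger than robust ones, even at a polynomially smaller radius. Some complexity assumption is necessary at this level of generality: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, exact $\ell_\infty$ verification is efficient and nothing is lost.

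## 4 A Matching Certifier

The next proposition shows that Corollary 3.7(b) is tight up to logarithms. It combines Gaussian smoothing [10, 21] with a uniform convergence argument that fixes the noise samples in advance.

**Proposition 4.1.** *Fix a symmetric norm, a ReLU network $f$ of size $\mathrm{poly}(d)$, and a radius $R$ with $|\log(R/\phi(d))|\le\mathrm{poly}(d)$. Put*

$$r=\frac{R}{5\Lambda\sqrt{2\ln(20d)}}.$$

*There exist a classifier $g$ and an efficient deterministic $(r,0)$-certifier $\mathcal C$ for $g$ such that $\mathcal C(x)=y$ whenever $f$ predicts $y$ throughout the ball of radius $R$ around $x$.*

The proof is in Appendix C. The classifier $g$ is a majority vote of polynomially many translates of $f$. On every task, its certified accuracy at radius $r$ is at least the robust accuracy of $f$ at radius $R$.

## 5 Conclusion

Under low-noise LPN, the worst-case price of efficient certification in a symmetric norm is the factor $\Lambda$ in (1), up to $d^\varepsilon$. Slightly below radius $R/\Lambda$, all the robust accuracy of a small network can be made certifiable. Slightly above it, a task with perfect robust accuracy can force every efficient certifier down to chance. The dimension dependence of randomized smoothing is thus, in the worst case, a property of efficient certification in general.

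## Limitations and Open Problems

**Assumptions.** The lower bounds are conditional, and the tight exponent requires very low noise rates. We do not know whether one-way functions alone imply a polynomial loss. The exact power of the logarithm also remains open.

**Natural data.** Our tasks are synthetic, and the robust network is deep enough to perform Gaussian elimination. The results do not show that image datasets are hard to certify. They show that a guarantee substantially better than smoothing must use more than the existence of a small robust network.

**Externally supplied proofs.** Our certifier may use advice about the task, but it must find each certificate itself. We do not rule out short proofs supplied separately for each input by an unbounded prover.

## Appendix A: Background

### A.1 Standard results

**Fact A.1** (Good codes, e.g. [27]). There are an integer $c_0$ and a constant $\gamma>0$ such that, for every $\ell$, some polynomial-time encoding $E_\ell:\{0,1\}^\ell\to\{\pm1\}^{c_0\ell}$ can be decoded in polynomial time from any $\gamma c_0\ell$ or fewer errors.

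**Fact A.2** ([14, 17]). If two polynomial-time samplable ensembles are indistinguishable and their total variation distance is bounded away from zero, then a length-doubling pseudorandom generator exists.

**Fact A.3** ([29]). For a class of events of VC dimension $V\ge1$, a sample of size $O(V)$ estimates all their probabilities simultaneously within $0.04$, with probability at least $3/4$.

### A.2 Symmetric norms

**Lemma A.4.** *Every symmetric norm on $\mathbb R^d$ has the following properties.*

1. *If $|u_i|\le|v_i|$ for all $i$, then $\|u\|\le\|v\|$.*
2. *$\phi(d)\|v\|_1/d\le\|v\|\le\phi(d)\|v\|_\infty$ for all $v$.*
3. *Some power of four $k\le d$ satisfies $\phi(k)/\sqrt k\le2\sqrt{1+\ln d}\,/B$.*

*Proof.* For part 1, $u$ is a convex combination of sign changes of $v$. This also gives the upper bound in part 2. For the lower bound, the average of all permutations of $(|v_1|,\dots,|v_d|)$ is $(\|v\|_1/d)\mathbf 1$.

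For part 3, let $\|v\|=1$. By part 1, the $m$-th largest absolute entry of $v$ is at most $1/\phi(m)$. Hence

$$B^2\le\sum_{m=1}^d\frac1{\phi(m)^2}\le(1+\ln d)\max_m\frac{m}{\phi(m)^2}.$$

Round a maximizing $m$ down to a power of four $k$. Then $\phi(k)\le\phi(m)$ and $\sqrt k\ge\sqrt m/2$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 3.4

Draw twins, run $\mathcal C$ on $x$, and run $\mathcal P$ on $x'$. Suppose that the points are within distance $r$, that $\mathcal C(x)=y$, and that $\mathcal P(x')=y'$. The value $g(x')$ differs from one of $y,y'$, so one of the two algorithms has made the error described in Definition 3.1. Therefore

$$\Pr[\mathcal C(x)=y\text{ and }\mathcal P(x')=y']\le\beta+\beta'+\mathrm{negl},$$

which gives

$$\Pr[\mathcal C(x)=y]+\Pr[\mathcal P(x')=y']\le1+\beta+\beta'+\mathrm{negl}.$$

Checking whether an efficient algorithm outputs the given label is an efficient test. By indistinguishability, the two terms on the left are within $\mathrm{negl}$ of $\mathrm{acc}(\mathcal C)$ and $\mathrm{acc}(\mathcal P)$. ∎

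### B.2 Proof of Theorem 3.5

All linear algebra in this subsection is over $\mathbb F_2$. Let $N=4n^2$, and index the entries of a $2n\times2n$ matrix by $j\in\{1,\dots,N\}$. Call $G\in\mathbb F_2^{2n\times(n+1)}$ *good* if $|Gw|\ge n/5$ for every $w\ne0$.

**Lemma B.1.** *A uniform $G$ is good with probability $1-2^{-\Omega(n)}$. If $G$ is good and $M\ne0$, then $GMG^{\mathsf T}$ has at least $N/100$ nonzero entries.*

*Proof.* For fixed $w\ne0$, the vector $Gw$ is uniform. The binary entropy of $0.1$ is less than $0.47$, so at most $2^{0.94n}$ vectors of length $2n$ have weight below $n/5$. A union bound gives failure probability at most $2^{n+1}2^{0.94n}2^{-2n}=2^{1-0.06n}$.

If $M$ has a nonzero column, then $GM$ has at least $n/5$ nonzero rows. Multiplying by $G^{\mathsf T}$ turns each of them into a row of weight at least $n/5$. The total weight is at least $n^2/25=N/100$. ∎

**The task.** Let $\mathcal H_0$ be the distribution of $(z,y)$ generated as follows.

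1. Draw uniform $G\in\mathbb F_2^{2n\times(n+1)}$ and $M\in\mathbb F_2^{(n+1)\times(n+1)}$. Set $W=GMG^{\mathsf T}$ and $y=M_{n+1,n+1}$.
2. For each position $j$, draw independent uniform seeds $u_{j,0},u_{j,1}\in\{0,1\}^\lambda$.
3. Set $t_{j,W_j}=\Gamma(u_{j,W_j})$. Draw the *unused tag* $t_{j,1-W_j}$ uniformly from $\{0,1\}^{2\lambda}$.
4. Let the *header* $h$ consist of $G$ and all ordered pairs $(t_{j,0},t_{j,1})$. Its length is $\ell=2n(n+1)+4\lambda N$. Output

$$z=\big(E_\ell(h),\ E_\lambda(u_{1,W_1}),\ \dots,\ E_\lambda(u_{N,W_N})\big),\tag{3}$$

padded with ones to the least power of four $d$ that is at least its length.

The length before padding lies between $5c_0\lambda N$ and $6c_0\lambda N$. Thus

$$5c_0\lambda N\le d<24c_0\lambda N.\tag{4}$$

Call a sample *valid* if $G$ is good and no unused tag lies in the image of $\Gamma$. A sample is invalid with probability at most $2^{-\Omega(n)}+N2^{-\lambda}=\mathrm{negl}$. Define $\mathcal B$ to be $\mathcal H_0$ conditioned on validity.

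**The robust classifier.** The circuit $F$ decodes the header and each seed block, obtaining candidate seeds $\tilde u_j$. A failed decoding returns an arbitrary string. Whenever $\Gamma(\tilde u_j)=t_{j,b}$, the circuit records the linear equation

$$(GXG^{\mathsf T})_j=b$$

in an unknown matrix $X$. It solves the recorded system by Gaussian elimination and outputs $X_{n+1,n+1}$, or $0$ if there is no solution. This takes polynomial time.

Set $\rho=\gamma/2400$, and suppose that at most $\rho d$ bits of a valid sample are flipped. By (4), this is fewer than $\gamma c_0\lambda N/100$ bits. Since $\ell\ge\lambda N$, the header is decoded correctly. Moreover, fewer than $N/100$ seed blocks contain more than $\gamma c_0\lambda$ errors.

No unused tag has a preimage, so every recorded equation is satisfied by $X=M$. This includes equations from incorrectly decoded blocks. Each correctly decoded block supplies an equation, so fewer than $N/100$ positions lack one. For any solution $X$, the matrix $G(X-M)G^{\mathsf T}$ is supported on these positions. Lemma B.1 gives $X=M$, which proves part 1.

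**Two indistinguishable changes.** Let $\mathcal H_1$ be obtained from $\mathcal H_0$ by setting $t_{j,b}=\Gamma(u_{j,b})$ for both values of $b$. The seed $u_{j,1-W_j}$ is used nowhere else. We may therefore replace the unused tags one at a time: a test for $\Gamma$ places its challenge in the tag being replaced and generates the rest of the sample itself. There are $N=\mathrm{poly}(n)$ replacements, so $\mathcal H_0$ and $\mathcal H_1$ are indistinguishable.

Let $\mathcal H_2$ be obtained from $\mathcal H_1$ by drawing

$$G=[\,A\mid Aq+e\,]$$

as in LPN($\eta$). Given $G$, the remaining sampling procedure is efficient and is the same in both distributions. Hence $\mathcal H_1$ and $\mathcal H_2$ are indistinguishable. Since $\mathcal B$ is statistically close to $\mathcal H_0$, it is indistinguishable from $\mathcal H_2$.

**The twins.** Draw $(z,y)$ from $\mathcal H_2$, and let $w=(q,1)\in\mathbb F_2^{n+1}$, so that $Gw=e$. Put

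$$M'=M+ww^{\mathsf T},\qquad W'=GM'G^{\mathsf T}=W+ee^{\mathsf T}.$$

Form $z'$ by (3) with $W'$ in place of $W$, keeping the header and all seeds. Set $y'=M'_{n+1,n+1}$. The last coordinate of $w$ is $1$, so $y'=1-y$.

In $\mathcal H_2$, the header does not depend on $M$. Conditioned on $A,q,e$ and all seeds, both $M$ and $M'$ are uniform. Therefore $(z',y')$ also has distribution $\mathcal H_2$.

The vectors $z$ and $z'$ differ only in the $|e|^2$ seed blocks at which $ee^{\mathsf T}$ is nonzero. By the Chernoff bound, $|e|\le4\eta n$ except with probability $\exp(-2\eta n/3)=\mathrm{negl}$. In that case, (4) bounds their Hamming distance by

$$c_0\lambda|e|^2\le4\eta^2c_0\lambda N\le\eta^2d .$$

This proves part 2. ∎

### B.3 Proof of Theorem 3.6

Fix a power of four $k\le d$, to be chosen at the end. It divides $d$.

**The embedding.** We use a blockwise version of the randomized Hadamard transform [1]. Let $H$ be a $k\times k$ orthogonal matrix with entries $\pm1/\sqrt k$, and let $D$ be a diagonal matrix of independent uniform signs. The matrix

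$$Q=\mathrm{diag}(H,\dots,H)\,D$$

is orthogonal and has rational entries. Call $v$ *flat* if, for every block $I$ and every $i\in I$,

$$|(Qv)_i|\le L\|v_I\|_2/\sqrt k .$$

By Hoeffding's inequality [25], a fixed vector fails to be flat with probability at most $2d\exp(-L^2/2)=\mathrm{negl}$ over $D$. By averaging, we can fix $D$ so that both of the following are flat with probability $1-\mathrm{negl}$: an input drawn from $\mathcal B$, and the difference of a pair of its twins.

Let $\mathcal D$ be the distribution of $(Qz,y)$, where $(z,y)\sim\mathcal B$ is conditioned on $z$ being flat. Its inputs lie in $[-L,L]^d$.

**The robust network.** Let $x=Qz$ be in the support, with label $y$, and let $\|\tilde x-x\|\le R$. The network first clips each coordinate of $\tilde x$ to $[-L,L]$, obtaining $\hat x$. It then computes $\hat z=Q^{\mathsf T}\hat x$.

Put $\Delta=\hat x-x$. We have $|\Delta_i|\le\min(|\tilde x_i-x_i|,2L)$ for every $i$. Parts 1 and 2 of Lemma A.4 give

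$$\|\hat z-z\|_2^2=\|\Delta\|_2^2\le2L\|\Delta\|_1\le\frac{2Ld\,\|\Delta\|}{\phi(d)}\le\frac{2LdR}{\phi(d)}=\frac{\rho d}{4}.$$

Consequently,

$$\#\{i:|\hat z_i-z_i|\ge1/2\}\le\rho d.\tag{5}$$

A ReLU network cannot compute the sign function exactly, so we vote over shifted approximations of it. A related device appears in [22]. Divide $[-1/2,1/2]$ into $2d+1$ equal intervals. Let $\psi_a$ be the continuous function that equals $-1$ to the left of the $a$-th interval, equals $1$ to its right, and is linear on it. We apply $\psi_a$ coordinatewise.

Each coordinate of $\hat z$ lies in the interior of at most one interval. Thus $\psi_a(\hat z)\in\{\pm1\}^d$ for at least $d+1$ indices $a$. For each such index, (5) shows that $\psi_a(\hat z)$ is within Hamming distance $\rho d$ of $z$.

Simulating $F$ gate by gate and clipping the output gives a polynomial-size ReLU network $\tilde F:\mathbb R^d\to[0,1]$ that agrees with $F$ on $\{\pm1\}^d$. Define

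$$f(\tilde x)=\sum_{a=1}^{2d+1}\tilde F\big(\psi_a(\hat z)\big)-d-\frac12 .$$

At least $d+1$ summands equal $y$, and all of them lie in $[0,1]$. Hence $f(\tilde x)\ge1/2$ if $y=1$, and $f(\tilde x)\le-1/2$ if $y=0$. This proves part 1.

**The distance between twins.** Let $(z,y),(z',y')$ be twins for $\mathcal B$. Multiplication by $Q$ is efficient, and the conditioning in $\mathcal D$ removes negligible probability. Therefore each of $(Qz,y)$ and $(Qz',y')$ is indistinguishable from $\mathcal D$. We bound their distance for two choices of $k$. Both bounds hold with probability $1-\mathrm{negl}$.

*First choice.* Take $k$ from Lemma A.4(3). Every column of $Q$ has norm $\phi(k)/\sqrt k$, and $\|z-z'\|_1\le2s$. Hence

$$\|Q(z-z')\|\le\frac{2s\,\phi(k)}{\sqrt k}\le\frac{4s\sqrt{2L}}{B}=\frac{32\sqrt2}{\rho}\cdot\frac{sL^{3/2}}{\Lambda}\,R .$$

*Second choice.* Take $k=d$. The difference is flat and satisfies $\|z-z'\|_2\le2\sqrt s=2\eta\sqrt d$. Hence

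$$\|Q(z-z')\|\le\phi(d)\,\|Q(z-z')\|_\infty\le2L\eta\,\phi(d)=\frac{16}{\rho}\,\eta L^2R .$$

Both numerical constants are below $46$. Choose $k$ according to the smaller term in the definition of $r$. Then $\mathcal D$ has twins at distance $r$, and Proposition 3.4 proves part 2. ∎

### B.4 Proof of Corollary 3.7

Suppose LPN($\eta$) holds with $\eta=o(1)$. Given $A$, the vector $Aq+e$ lies with probability $1-o(1)$ in a set of size $2^{n+o(n)}$. It is therefore statistically far from a uniform vector of length $2n$. Fact A.2 yields a pseudorandom generator, and using it with seed length $\lceil n^\delta\rceil$ gives PRG($\lceil n^\delta\rceil$) for every fixed $\delta\in(0,1)$.

An $r$-uncertifiable task is also uncertifiable at every larger radius, so it suffices to bound the radius in Theorem 3.6.

For (a), take $\eta=n^{\delta-1}$ and $\lambda=\lceil n^\delta\rceil$. Then $s=O(n^{3\delta})$ and $d\ge n^2$. For sufficiently small $\delta$, we have $sL^{3/2}=o(d^\varepsilon)$.

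For (b), we have $s=O(\lambda\log^4n)=(\log d)^{O(1)}$.

For (c), take $\lambda=\lceil n^\delta\rceil$, so that $d=\Theta(n^{2+\delta})$. Then $\eta L^2=O(d^{-c/(2+\delta)}\log^2d)$, which is $o(d^{-c/2+\varepsilon})$ for sufficiently small $\delta$. ∎

## Appendix C: Proof of Proposition 4.1

**Smoothing.** Let $\chi(x)=\mathbb I(f(x)>0)$. Put $t=\sqrt{2\ln(20d)}$ and $\sigma=R/(t\phi(d))$, so that $r=\sigma/(5B)$. For $\xi\sim\mathcal N(0,\sigma^2I)$, define

$$P_y(x)=\Pr[\chi(x+\xi)=y].$$

With probability at least $1-2d\exp(-t^2/2)=0.9$, we have $\|\xi\|_\infty\le\sigma t$, and hence $\|\xi\|\le R$. Therefore

$$P_y(x)\ge0.9\quad\text{if }\chi=y\text{ on the ball of radius }R\text{ around }x.\tag{6}$$

By Pinsker's inequality, the total variation distance between $x+\xi$ and $x'+\xi$ is at most $\|x-x'\|_2/(2\sigma)$. Thus

$$|P_y(x)-P_y(x')|\le\frac{Br}{2\sigma}=0.1\quad\text{if }\|x-x'\|\le r.\tag{7}$$

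**Fixing the samples.** Let $f$ have $S$ ReLU neurons. For each of the $2^S$ activation patterns, freeze the pattern, so that all pre-activations and the output become affine functions. This gives at most $K=(S+1)2^S$ affine functions. Their signs determine the true activation pattern one neuron at a time, and therefore determine $\chi$.

Round $\xi$ to a point $\bar\xi$ of a dyadic grid, with Euclidean error at most $\sigma/(100K)$. The probability that $x+\xi$ lies within this distance of a given hyperplane is at most $1/(100K)$. Hence rounding changes $P_y(x)$ by at most $0.01$, for every $x$.

Consider the events $\{\xi:\chi(x+\xi)=1\}$, indexed by $x\in\mathbb R^d$. On any $V$ fixed points, their membership pattern is determined by the signs of $VK$ affine functions of $x$. There are at most $(2VK+1)^d$ such sign patterns. The VC dimension is therefore $O(d(S+\log d))$.

By Fact A.3, a sample $\bar\xi_1,\dots,\bar\xi_m$ of polynomial size satisfies, with probability at least $3/4$,

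$$|\hat P_y(x)-P_y(x)|\le0.05\ \text{ for all }x,y,\qquad\text{where }\hat P_y(x)=\frac1m\sum_{i=1}^m\mathbb I\big(\chi(x+\bar\xi_i)=y\big).\tag{8}$$

By Markov's inequality, the unrounded samples satisfy $\sum_i\|\xi_i\|_2^2\le4\sigma^2dm$ with probability at least $3/4$. Fix a sample with both properties. Its rounded version has polynomial bit length and serves as the advice.

**The certifier.** Let $g(x)=\mathbb I(\hat P_1(x)>1/2)$. Let $\mathcal C(x)$ output $y$ if $\hat P_y(x)\ge0.8$, and $\bot$ if neither label qualifies.

If $\mathcal C(x)=y$ and $\|x-x'\|\le r$, then (7) and (8) give

$$\hat P_y(x')\ge0.8-0.05-0.1-0.05=0.6,$$

so $g(x')=y$. Thus $\mathcal C$ is an $(r,0)$-certifier. If $f$ predicts $y$ throughout the ball of radius $R$ around $x$, then (6) and (8) give $\hat P_y(x)\ge0.85$, so $\mathcal C(x)=y$. ∎
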